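# Sharp error bounds in every dimension for Quasi-Monte Carlo methods in two-stage stochastic mixed-integer programs with normal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be gained over Monte Carlo sampling when the expected recourse of a two-stage mixed-integer program is approximated by $n$ scenarios. The data are normal, and the recourse is fixed, rational, relatively complete and dual feasible. The gain is governed by a number $\tau_n$ obtained by counting integer points in an ellipsoid given by the covariance eigenvalues. For each first-stage decision, a stratified randomized lattice rule has mean square error at most $1/(n\tau_n)$ times an explicit measure of the jumps and slopes of the integrand. No choice of scenarios and weights made independently of the program satisfies a better bound. Both statements hold up to absolute constants for all sample sizes, dimensions and nonsingular covariance matrices, without any assumption on effective dimension. For bounded first-stage sets and under a nondegeneracy condition, we also bound the error of optimal values. For a model with Brownian demand and sufficiently many periods, the optimal mean square error has order $n^{-1}(\log n)^{-3/2}$. A lattice rule attains it with principal components, but not with the Cholesky factorization.

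## 1 Introduction

A two-stage stochastic program with integer recourse is usually solved after its probability distribution has been replaced by $n$ scenarios. Every scenario adds a block of integer variables. Hence $n$ has to stay moderate, whereas the dimension $d$ of the random vector may be in the hundreds. Monte Carlo sampling has mean square error of order $1/n$ regardless of $d$. Quasi-Monte Carlo (QMC) methods such as randomly shifted lattice rules come close to the order $1/n^2$, with constants independent of $d$, in suitably weighted spaces of mixed smoothness [9,18]. Recourse integrands jump along hyperplanes and lie outside these spaces.

Leövey and Römisch [17] approached this difficulty through the smoothing effect of the ANOVA decomposition [10]. They bound the root mean square error of optimal values by $O(n^{-1+\delta})+a_n$. They assume a geometric condition on the discontinuities, low effective dimension, and that a truncated ANOVA expansion belongs to a weighted Sobolev space. No rate is given for $a_n$. In their experiments with $d=200$, QMC converges much faster than Monte Carlo if the covariance matrix is factorized by principal component analysis (PCA), but not if the Cholesky factorization is used. This leaves open how large the gain can be for given $n$ and $d$, which method achieves it, and why the factorization matters.

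The present paper answers these questions for normal distributions in the worst case sense. Let $\sigma_1^2\ge\dots\ge\sigma_d^2>0$ be the covariance eigenvalues and put

$$\tau_n=\min\Big\{\tau>0:\ \#\Big\{\nu\in\mathbb N_0^d:\sum_{j=1}^d\nu_j^2/\sigma_j^2\le\tau^2\Big\}>n\Big\}.\tag{1}$$

Under the standard recourse assumptions, an integrand is described by three numbers (Sect. 2): a bound $L$ for the slope of its linear relaxation, a bound $b$ for the integrality gap, and its Gaussian total variation $V$. We construct a stratified lattice rule in PCA coordinates whose mean square error, for each first-stage decision, is at most an absolute constant times

$$\frac{V}{n\tau_n}\Big(b+\frac L{\tau_n}\Big)\tag{2}$$

(Theorem 1). Conversely, for every randomized choice of $n$ scenarios and weights, and all $L,b>0$, there is a program with one integer variable for which the mean square error is at least an absolute constant times (2) (Theorem 3). A single equal-weight lattice rule satisfies the upper bound with $\tau_{\lceil n^{1/50}\rceil}$ in place of $\tau_n$, up to a remainder (Theorem 2). For bounded first-stage sets and under a nondegeneracy condition, Theorem 4 gives a dimension-independent estimate for optimal values.

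Thus the gain is a power of $n$ in fixed dimension, a power of $\log n$ in high dimension with polynomially decaying eigenvalues, and bounded for a flat spectrum with $n$ polynomial in $d$. In Sect. 7 we study a model with Brownian demand and deterministic technology matrix. If there are sufficiently many periods, the PCA lattice rule is optimal up to a constant even among scenario sets designed for that model. With the Cholesky factorization, neither shifted lattice rules nor scrambled nets improve on the Monte Carlo order.

For fixed $d$, convergence exponents exceeding $\frac12$ by an amount of order $1/d$ are known for scrambled nets and discontinuous integrands [11]. Lower bounds of this type are classical for halfspace discrepancy [3]. These results give little information when $d$ exceeds $\log n$. For Lipschitz functionals of infinite-dimensional Gaussian measures, quadrature errors are known up to logarithmic factors [8], and approximation errors are expressed through the spectrum in [2]. Such approximation bounds yield quadrature rules by control variates [13], but in general with weights of both signs, which cannot serve as scenario probabilities. Lattice point counts like (1) describe the approximation numbers of periodic Sobolev spaces [15]. PCA was introduced to QMC in [1], factorizations are compared in [21], and stratification of principal components is studied in [7].

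Several of our tools are borrowed. Proposition 1 adapts Ledoux's semigroup argument [16], which was used to bound Hermite tails of indicator functions in [12]. Random selection among good generating vectors appears in [14], and jittered shifted lattices in [22]. Lemma 6 is related to the rank method for small-bias sample spaces [4]. What makes the two bounds meet is Lemma 3. It provides one product of geometric distributions that both determines the parameters of the lattice rule and is the spectrum of the operator used in the lower bound.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2 Two-stage mixed-integer integrands with normal data

We study the program

$$\min\big\{\langle c^0,x\rangle+\mathbb Pf_x:\ x\in X\big\},\qquad f_x(\xi)=\Phi\big(q(\xi),h(\xi)-T(\xi)x\big).\tag{3}$$

Here $\emptyset\ne X\subseteq\mathbb R^m$, the maps $q,h,T$ are affine in $\xi\in\mathbb R^d$, $\mathbb Pf$ stands for $\int f\,d\mathbb P$, and

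$$\Phi(u,t)=\inf\{\langle u_1,y_1\rangle+\langle u_2,y_2\rangle:\ W_1y_1+W_2y_2\le t,\ y_1\in\mathbb R^{m_1},\ y_2\in\mathbb Z^{m_2}\}.$$

Let $\Phi_0$ be the value function of the linear relaxation. Let $\mathcal T$ be the set of right-hand sides for which the mixed-integer program is feasible, and $\mathcal U$ the set of costs for which the relaxation is dual feasible. We need three conditions.

**(A1)** The matrix $W=(W_1,W_2)$ is rational.

**(A2)** $q(\xi)\in\mathcal U$ and $h(\xi)-T(\xi)x\in\mathcal T$ for all $x\in X$ and $\xi\in\mathbb R^d$.

**(A3)** $\mathbb P$ is normal with nonsingular covariance matrix $\Sigma$.

The integer variables may be unbounded. After a translation and a rotation we may assume that $\mathbb P$ is centered and $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. These are the PCA coordinates. We write $\rho$ for the density of $\mathbb P$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L_p(\mathbb P)$.

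**Lemma 1** *Assume (A1). There are a constant $c_W$ and a finite set $\mathcal V$ of vectors, depending only on $W$, such that for $(u,t),(u',t')\in\mathcal U\times\mathcal T$:*

(a) $0\le\Phi(u,t)-\Phi_0(u,t)\le c_W\|u\|$;

(b) $|\Phi_0(u,t)-\Phi_0(u',t')|\le c_W\big((1+\|t\|)\|u-u'\|+\|u'\|\,\|t-t'\|\big)$;

(c) *estimate (b) also holds for $\Phi$ if $\lfloor\langle v,t\rangle\rfloor=\lfloor\langle v,t'\rangle\rfloor$ for all $v\in\mathcal V$.*

*Proof* By Cramer's rule, a solvable linear program with a fixed matrix has primal and dual solutions of norms $O(\|t\|)$ and $O(\|u\|)$. This gives (b).

The proximity theorem [6, Theorem 1 and Remark 1] states that every solution of the relaxation lies within a distance, depending only on $W$, of a solution of the mixed-integer program. This gives (a). It also gives a mixed-integer solution of norm $O(1+\|t\|)$, and hence the dependence on $u$ in (c).

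Let $\mathcal V$ consist of rational generators of the cone $\{v\ge0:W_1^\top v=0\}$, scaled so that $W_2^\top v$ is integral. By Farkas' lemma, an integer vector $y_2$ extends to a feasible point if and only if $\langle W_2^\top v,y_2\rangle\le\lfloor\langle v,t\rangle\rfloor$ for all $v\in\mathcal V$. In (c) the same vectors $y_2$ are therefore feasible for $t$ and $t'$. For each of them we apply (b) to the matrix $W_1$. □

Put $\ell\equiv1$ if $q$ is deterministic, and $\ell(\xi)=(1+\operatorname{tr}\Sigma+\|\xi\|^2)^{1/2}$ otherwise. By Lemma 1, every $f=f_x$ can be written as

$$f=g+r,\qquad g\text{ locally Lipschitz},\qquad\|\nabla g\|\le L\ell,\qquad|r|\le b\ell.\tag{4}$$

The constants $L$ and $b$ depend only on $W$, $\|x\|$ and the norms of the affine maps. Our third quantity is the Gaussian total variation

$$V(f)=\int_{\mathbb R^d}\ell\rho\;d|Df|,$$

where $|Df|$ is the variation measure of the distributional gradient.

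To bound $V(f_x)$, let $Y_{v,x}(\xi)=\langle v,h(\xi)-T(\xi)x\rangle$ and let $s_{v,x}$ be its standard deviation. We write $A$ for constants depending only on $W$ and on upper bounds for $\operatorname{tr}\Sigma$, $\|x\|$ and the norms of $q,h,T$. Consider the locally finite family of hyperplanes $\{Y_{v,x}=i\}$ with $i\in\mathbb Z$ and $s_{v,x}>0$. By Lemma 1, $f_x$ has gradient at most $A\ell$ off these hyperplanes and jumps by at most $A\ell$ across them. The surface integral of $\ell^2\rho$ over $\{Y_{v,x}=i\}$ is at most $As_{v,x}^{-1}(1+z_i^2)e^{-z_i^2/2}$, where $z_i=(i-\mathbb PY_{v,x})/s_{v,x}$. Summation over $i$ gives

$$V(f_x)\le A\Big(1+\sum_{v\in\mathcal V:\ s_{v,x}>0}s_{v,x}^{-1}\Big)<\infty.\tag{5}$$

We measure how well $f$ can be approximated by functions with one weak derivative by

$$K(f,t)=\inf\big\{\|f-g\|_2^2+t^2\|\nabla g\|_2^2:\ g\in H^1(\mathbb P)\big\}\qquad(t>0).$$

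**Proposition 1** *Assume (A3). If $f$ satisfies (4) and $V(f)<\infty$, then $K(f,t)\le2V(f)\,t\,(b+Lt)$.*

*Proof* For a standard normal vector $z$ let

$$S_sf(\xi)=\mathbb Ef\Big(\big(e^{-s/\sigma_j^2}\xi_j+\sigma_j(1-e^{-2s/\sigma_j^2})^{1/2}z_j\big)_{j\le d}\Big).$$

This is the Ornstein–Uhlenbeck semigroup with generator $\rho^{-1}\operatorname{div}(\rho\nabla\,\cdot)$. We insert $S_{t^2}f$ in the definition of $K$. Since $(1-e^{-\lambda})^2+\lambda e^{-2\lambda}\le1-e^{-\lambda}$ for $\lambda\ge0$, the spectral theorem and integration by parts give

$$K(f,t)\le\mathbb P\big(f\,(f-S_{t^2}f)\big)\le\int_0^{t^2}\!\!\int\|\nabla S_sf\|\,\rho\;d|Df|\,ds.$$

For the summands in (4) we have $\|\nabla S_sg\|\le S_s\|\nabla g\|$ and

$$\partial_jS_sr=\sigma_j^{-1}(e^{2s/\sigma_j^2}-1)^{-1/2}\,\mathbb E[r(\cdot)z_j],$$

where $r$ has the same argument as in the definition of $S_s$. The factor in front is at most $(2s)^{-1/2}$, so Bessel's inequality gives $\|\nabla S_sr\|^2\le S_s(r^2)/(2s)$. Since $S_s\ell^2\le2\ell^2$, we obtain $\|\nabla S_sf\|\le\ell\,(\sqrt2L+b/\sqrt s)$. This bound and the polynomial growth of $f$ also justify the integration by parts through a cutoff. Integration over $s$ completes the proof. □

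## 3 The resolution of a normal distribution

Put $\|\nu\|_\Sigma=(\sum_j\nu_j^2/\sigma_j^2)^{1/2}$ and $\mathcal N(\tau)=\#\{\nu\in\mathbb N_0^d:\|\nu\|_\Sigma\le\tau\}$. We call the number $\tau_n$ in (1) the *resolution* of $\mathbb P$ at sample size $n$. It depends only on $n$ and the spectrum.

**Lemma 2** *We have $\tau_1=1/\sigma_1$ and $\tau_{Mn}\le M\tau_n$ for $M,n\in\mathbb N$. In particular, $1\le\sigma_1\tau_n\le n$.*

*Proof* The first claim is clear. Lexicographic ordering shows that $|Y+Y'|\ge|Y|+|Y'|-1$ for finite nonempty sets $Y,Y'\subset\mathbb Z^d$. Hence the $M$-fold sum of a set of $n+1$ points has at least $Mn+1$ points, and the triangle inequality applies. □

The Gaussian Poincaré inequality therefore gives

$$\|f-\mathbb Pf\|_2^2\le2K(f,\sigma_1)\le2(\sigma_1\tau_n)^2K(f,1/\tau_n).\tag{6}$$

**Example 1** (i) If $\sigma_1\ge n\sigma_2$, then $\tau_n=n/\sigma_1$. In this range (2) decreases like $n^{-2}$.

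(ii) The cube $\{0,\dots,\lfloor n^{1/k}\rfloor\}^k$ shows that $\tau_n\le\sqrt k\,n^{1/k}/\sigma_k$ for every $k\le d$. Thus no infinite sequence of positive eigenvalues, however fast it decays, makes $\tau_n$ grow like a power of $n$ uniformly in $d$.

(iii) Let $\sigma_j\asymp j^{-\alpha}$ with $\alpha>0$. For every $\varepsilon>0$,

$$\log\mathcal N(\tau)\le\varepsilon^2\tau^2+\sum_j\log\sum_{i\ge0}e^{-\varepsilon^2i^2/\sigma_j^2}\le\varepsilon^2\tau^2+O(\varepsilon^{-1/\alpha}).$$

Optimizing $\varepsilon$ gives $\tau_n\gtrsim(\log n)^{\alpha+1/2}$ for all $d$. By (ii) this is the exact order if $n\ge2$ and $d\ge\log n$.

(iv) For $\Sigma=I$, the lattice point count in [15, Theorem 1.1] gives, up to absolute constants,

$$\tau_n\asymp\begin{cases}1,&n\le d,\\ \big(\log n/\log(1+d/\log n)\big)^{1/2},&d<n\le2^d,\\ \sqrt d\,n^{1/d},&n>2^d.\end{cases}$$

The count there is over $\mathbb Z^d$ instead of $\mathbb N_0^d$, which changes the radius by at most a factor of two.

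Next we associate a product distribution with the ellipsoid. Fix $\tau\ge1/\sigma_1$ and put $D=\{j:\sigma_j\tau\ge1\}$. For $\varepsilon>0$ and $j\in D$ let

$$\beta_j=\max\Big\{\frac\varepsilon{\sigma_j},\frac{\varepsilon^2}{\sigma_j^2}\Big\},\quad U_j=\frac{\beta_j}{e^{\beta_j}-1},\quad U=\sum_{j\in D}U_j,\quad Z=\prod_{j\in D}\frac1{1-e^{-\beta_j}}.$$

As $\varepsilon$ grows, $U$ decreases continuously from $|D|$ to $0$. We choose the unique $\varepsilon$ with

$$U=16\,\varepsilon^2\tau^2.\tag{7}$$

Let $H(\nu)=\sum_{j\in D}\beta_j\nu_j$ and $\mu(\nu)=Z^{-1}e^{-H(\nu)}$ for $\nu\in\mathbb N_0^D$. Under $\mu$ the coordinates are independent geometric variables, with variances $\gamma_j=e^{-\beta_j}(1-e^{-\beta_j})^{-2}$.

**Lemma 3** *With these definitions:*

(a) $U\ge\frac12$ *and* $\sum_{j\in D}\gamma_j/\sigma_j^2\le32\tau^2$;

(b) *every set of at most $\mathcal N(\tau)$ points has $\mu$-measure at most* $\frac{23}{24}$;

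(c) $Ze^{U/2}\le48\,\mathcal N(56\tau)$.

*Proof* If $\beta_j\le1$, then $U_j>\frac12$. So there are at most $2U$ such indices, and $U\ge\frac12$ if there is one. If there is none, then $\varepsilon\tau\ge\varepsilon/\sigma_1>1$ and $U>16$. Further,

$$\beta_j^2\gamma_j=U_j\,\frac{\beta_j}{1-e^{-\beta_j}}\le U_j(1+\beta_j).$$

In both cases of the definition of $\beta_j$ this implies $\varepsilon^2\gamma_j/\sigma_j^2\le2U_j$. Now (a) follows from (7).

For $j\in D$ we have $\beta_j\le1+\varepsilon^2\tau^2$. Hence $H$ has mean $U$ and variance at most $U(2+U/16)\le5U^2$. The Paley–Zygmund inequality gives

$$\mu(H>U/2)\ge\tfrac1{24}.$$

A point with $\|\nu\|_\Sigma\le\tau$ is supported in $D$. We use the Cauchy–Schwarz inequality for the indices with $\beta_j\le1$, and $\nu_j\le\nu_j^2$ for the others, to obtain

$$H(\nu)\le\sqrt{2U}\,\varepsilon\tau+\varepsilon^2\tau^2<U/2.$$

So $\{H\le U/2\}$ has at least $\mathcal N(\tau)$ elements. It consists of the most probable points, which proves (b).

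The second moment of $\nu_j$ is at most $2\gamma_j$. By (a) and Markov's inequality, $\mu(\|\nu\|_\Sigma>56\tau)\le\frac1{48}$. Thus $\{H>U/2,\ \|\nu\|_\Sigma\le56\tau\}$ has measure at least $\frac1{48}$. Each of its points has measure at most $Z^{-1}e^{-U/2}$, which proves (c). □

## 4 Error analysis for randomized lattice rules

Let $N$ be prime and let $I\subset\mathbb Z^d$ satisfy $|I|\le N/2$ and $I\cap N\mathbb Z^d\subseteq\{0\}$. Call $\mathbf g\in\{0,\dots,N-1\}^d$ *admissible* if $\langle y,\mathbf g\rangle\not\equiv0\pmod N$ for all $y\in I\setminus\{0\}$. Each $y$ excludes a fraction $1/N$ of the vectors, so at least half of them are admissible. We draw $\mathbf g$ uniformly among the admissible vectors, and independently $\Delta,\Delta^1,\dots,\Delta^N$ uniformly from $[0,1]^d$. The *randomized lattice for $(N,I)$* consists of the points

$$u^i=\Big\{\frac{i\mathbf g+\Delta^i}N+\Delta\Big\},\qquad i=1,\dots,N,\tag{8}$$

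where braces denote fractional parts. Each point is uniformly distributed. We write $\hat G(y)$ for the Fourier coefficients of a function on the unit cube.

**Lemma 4** *For $G\in L_2([0,1]^d)$,*

$$\operatorname{Var}\Big(\frac1N\sum_{i=1}^NG(u^i)\Big)\le\frac1N\sum_{y\ne0}|\hat G(y)|^2\Big(2\cdot\mathbb 1_{\{y\notin I\}}+\min\Big\{1,\frac{4\|y\|^2}{N^2}\Big\}\Big).$$

*Proof* Averaging over $\Delta$ shows that the variance equals

$$\sum_{y\ne0}|\hat G(y)|^2\;\mathbb E\Big|\frac1N\sum_ie^{2\pi\mathrm i\langle y,u^i\rangle}\Big|^2.$$

Put $s(y)=\prod_j\big(\sin(\pi y_j/N)/(\pi y_j/N)\big)^2$. Given $\mathbf g$, the expectation equals

$$s(y)\,\mathbb 1_{\{\langle y,\mathbf g\rangle\equiv0\}}+(1-s(y))/N.$$

The first term vanishes if $y\in I$ or $y\in N\mathbb Z^d$. Otherwise its mean is at most $2/N$. Finally, $1-s(y)\le\pi^2\|y\|^2/(3N^2)$. □

Let $\phi$ be the standard normal distribution function. The Mills ratio bound reads

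$$\min\{u,1-u\}\,(\phi^{-1})'(u)\le\sqrt{\pi/2}.\tag{9}$$

Composition with $\phi^{-1}$ destroys square integrability of derivatives. A logarithmic amount of smoothness survives, and this will be enough.

**Lemma 5** *If $g\in H^1(\mathbb R,d\phi)$ and $G=g\circ\phi^{-1}$, then*

$$\sum_{y\in\mathbb Z}\log(1+|y|)\,|\hat G(y)|^2\le C\int(g')^2\,d\phi.$$

*Proof* We may assume that $g$ has mean zero. Put $s(u)=\min\{u,1-u\}$. For $\delta=2^{-l}$, $l\ge0$, let $\chi=\min\{1,(s/\delta-1)_+\}$. Parseval's identity for $(1-\chi)G$ and for the derivative of the periodic function $\chi G$ gives

$$\sum_{|y|\ge2^l}|\hat G(y)|^2\le3\int_{s\le2\delta}G^2\,du+\delta^2\int_{s\ge\delta}(G')^2\,du.$$

After summation over $l$, the left side dominates the sum in the lemma. By (9), the right side is at most

$$C\int_0^1\Big(G^2\log\frac2s+s^2(G')^2\Big)du\le C\int\big((1+z^2)g^2+(g')^2\big)\,d\phi(z).$$

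Integration by parts gives $\int z^2g^2d\phi\le2\int g^2d\phi+4\int(g')^2d\phi$. The Poincaré inequality completes the proof. □

**Theorem 1** *Assume (A3). For every $n\in\mathbb N$ there is a random probability measure $\mathbb Q_n$ with at most $n$ atoms, whose law depends only on $n$ and $\mathbb P$, such that $\mathbb E\,\mathbb Q_nf=\mathbb Pf$ and*

$$\mathbb E|\mathbb Q_nf-\mathbb Pf|^2\le\frac Cn\,K(f,1/\tau_n)\qquad(f\in L_2(\mathbb P)).\tag{10}$$

*If (A1) and (A2) hold as well, then for every $x\in X$, with $L,b$ as in (4),*

$$\mathbb E|\mathbb Q_nf_x-\mathbb Pf_x|^2\le C\,\frac{V(f_x)}{n\tau_n}\Big(b+\frac L{\tau_n}\Big).\tag{11}$$

*Moreover, $\mathbb Q_n=\sum_iw_i\mathbb Q^i$ with independent random probability measures $\mathbb Q^i$ and deterministic weights $0\le w_i\le Cn^{-24/25}$.*

*Proof* Estimate (11) follows from (10) and Proposition 1. If $\sigma_1\tau_n$ is bounded by an absolute constant, Monte Carlo sampling has all the required properties, by (6). In view of Lemma 2, it therefore suffices to construct a measure with at most $196n$ atoms when $\tau:=\tau_n/57\ge1/\sigma_1$. We apply Lemma 3 to this $\tau$. Since $\mathcal N(56\tau)\le n$, we have $Ze^{U/2}\le48n$.

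*Step 1: the lattice.* Put $\eta=10^4\varepsilon$, $\theta=10^{-5}\tau$, $\tilde\sigma_j=\min\{\sigma_j,\eta\}$ and

$$\Lambda(y)=\sum_{j=1}^d\frac{\log(1+|y_j|)}{\tilde\sigma_j^2},\qquad I=\{y\in\mathbb Z^d:\Lambda(y)\le\theta^2\}.$$

Elements of $I$ are supported in $D$. For $j\in D$ we have $\eta^2/\tilde\sigma_j^2\ge\bar\beta_j:=\max\{1,\beta_j\}$ and $U_j\ge e^{-\beta_j}$. Summing $\exp(10\eta^2(\theta^2-\Lambda(y)))$ over $\mathbb Z^D$ gives

$$|I|\le e^{U/160}\prod_{j\in D}\big(1+4\cdot2^{-10\bar\beta_j}\big)\le e^{U/160+U/90}\le e^{U/50}.$$

Choose a prime $N$ with $2|I|<N\le4|I|$. Then $N\le5n^{1/25}$.

The set $I$ is closed under decreasing the moduli of coordinates, and $|I|<N$. Hence $|y_j|<N$ on $I$, and $\log(1+N)>\theta^2\tilde\sigma_j^2$ for all $j$. By concavity, $\min\{1,|y_j|/N\}\le\log(1+|y_j|)/\log(1+N)$. For the randomized lattice for $(N,I)$, Lemma 4 now yields

$$\operatorname{Var}\Big(\frac1N\sum_iG(u^i)\Big)\le\frac6N\sum_y\min\Big\{1,\frac{\Lambda(y)}{\theta^2}\Big\}|\hat G(y)|^2.\tag{12}$$

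*Step 2: the strata.* Let $k$ be the number of indices with $\sigma_j\ge\eta$. They belong to $D$, because $\eta\tau=2500\sqrt U\ge1$. Put $\Theta=\prod_{j\le k}\sigma_j/\eta\ge1$. Since $Z\ge\prod_{j\le k}\sigma_j/\varepsilon$, we have

$$N\,10^{4k}\,\Theta\le192n.\tag{13}$$

Cut each of the first $k$ axes of $(0,1)^d$ at the points $2^{-i}$ and $1-2^{-i}$, $i\ge1$. This produces boxes $B$ whose volumes $p_B$ satisfy

$$\sum_Bp_B^{1/8}=\Big(2\sum_{i\ge2}2^{-i/8}\Big)^k\le21^k.$$

Put $\tilde p_B=21^{-k}p_B^{1/8}$, so that $\sum_B\tilde p_B\le1$. We keep the boxes with $n\tilde p_B\ge N$. By (13) and $21^3<10^4$, the union $B_0$ of the other boxes has volume

$$p_0\le21^{8k}(N/n)^7\le C(N/n)^{13/3}\le Cn^{-4}.\tag{14}$$

For a kept box let $M_B=\max\{1,(\tilde p_B/p_B)^{1/2}\}$. For each $j\le k$, divide its $j$th side into $\lceil\sigma_j/(\eta M_B)\rceil$ equal parts. This gives $N_B\le1+2^k\Theta/M_B$ congruent cells $\Gamma$. Since $M_B\tilde p_B\ge21^{-3k/2}\ge100^{-k}$, (13) shows that

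$$NN_B\le N+200^kN\Theta\,\tilde p_B\le193\,n\tilde p_B.$$

*Step 3: the rule.* In every cell of $B$ we place $R_B=\lceil n(p_B+\tilde p_B)/(NN_B)\rceil$ randomized lattices for $(N,I)$, rescaled affinely to the cell. Each of their points gets the weight

$$w_B=\frac{p_B}{NN_BR_B}\le\frac{p_B}{n(p_B+\tilde p_B)}\le\frac1{nM_B^2}.\tag{15}$$

If $p_0>0$, we add one uniformly distributed point of $B_0$ with weight $p_0$. All lattices and this point are drawn independently. The scenarios are the images of the points under

$$\Psi(u)=\big(\sigma_j\phi^{-1}(u_j)\big)_{j\le d}.$$

Their number is at most $1+\sum_Bn(p_B+194\tilde p_B)\le196n$. The resulting probability measure is unbiased. Its independent parts have weights $Nw_B\le N/n$ and $p_0$, which proves the last assertion of the theorem.

*Step 4: the variance.* For a cell $\Gamma\subset B$ let $\Psi_\Gamma$ be the affine rescaling $(0,1)^d\to\Gamma$ followed by $\Psi$. The map $z\mapsto\Psi_\Gamma(\phi(z_1),\dots,\phi(z_d))$ acts coordinatewise, and its $j$th component has Lipschitz constant at most $M_B\tilde\sigma_j$. Indeed, for $j>k$ this component is $\sigma_jz_j$. For $j\le k$ we use (9), the bound $\phi'\le(2\pi)^{-1/2}$, and the fact that the $j$th side of $B$ has length at most $\min\{u_j,1-u_j\}$ for all $u\in B$.

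Let $g\in H^1(\mathbb P)$. Lemma 5 in each coordinate and Parseval's identity in the others give

$$|\Gamma|\sum_y\Lambda(y)\,|\widehat{g\circ\Psi_\Gamma}(y)|^2\le CM_B^2\int_{\Psi(\Gamma)}\|\nabla g\|^2\,d\mathbb P.\tag{16}$$

By (12), the contribution of $\Gamma$ to the variance of $\mathbb Q_nf$ is at most

$$6w_B|\Gamma|\sum_y\min\{1,\Lambda(y)/\theta^2\}\,|\widehat{f\circ\Psi_\Gamma}(y)|^2.$$

We write $f=(f-g)+g$ and use (15) and (16) to bound this by

$$\frac Cn\int_{\Psi(\Gamma)}\big((f-g)^2+\theta^{-2}\|\nabla g\|^2\big)\,d\mathbb P.$$

Summing over the cells and minimizing over $g$ gives the right side of (10). The point in $B_0$ contributes at most $p_0\|f-\mathbb Pf\|_2^2$. By (6), (14) and Lemma 2, this is at most $Cn^{-2}K(f,1/\tau_n)$. □

When $\tau_n$ grows like a power of $\log n$, stratification can be omitted without changing the order of the bound.

**Theorem 2** *Assume (A3), let $n$ be prime and put $n'=\lceil n^{1/50}\rceil$. There is a set $J$, depending only on $n$ and $\Sigma$, such that the randomized lattice for $(n,J)$ satisfies*

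$$\mathbb E\Big|\frac1n\sum_{i=1}^nf(\Psi(u^i))-\mathbb Pf\Big|^2\le\frac Cn\Big(K(f,1/\tau_{n'})+n^{-1/25}\|f-\mathbb Pf\|_4^2\Big)\qquad(f\in L_4(\mathbb P)).$$

*Proof* Let $\mathbb Pf=0$. If $n$ or $\sigma_1\tau_{n'}$ is below an absolute constant, we take $J=\emptyset$ and use Lemma 4 and (6). Otherwise we perform Steps 1 and 2 above with $n'$ in place of $n$, but divide the kept boxes using $M_B=1$.

For each cell $\Gamma$ and each $y\in I$, rescale the character $e^{2\pi\mathrm i\langle y,\cdot\rangle}$ to $\Gamma$, extend it by zero and multiply it by $|\Gamma|^{-1/2}$. These functions $\psi$ are orthonormal. There are at most $n'/N$ kept boxes, each of volume at least $(n')^{-8}$ and with at most $2^k\Theta\le192n'$ cells. So there are at most $C(n')^2$ functions $\psi$, and $|\Gamma|\ge c(n')^{-9}$. Let $G_1$ be the orthogonal projection of $G=f\circ\Psi$ onto their span. By (16), (14) and the Cauchy–Schwarz inequality on $B_0$,

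$$\int|G-G_1|^2du\le CK(f,1/\tau_{n'})+C(n')^{-2}\|f\|_4^2.\tag{17}$$

Each $|\Gamma|^{1/2}\psi$ is a tensor product. Its factors with $j>k$ are characters. A factor with $j\le k$ has Fourier coefficients bounded by $\min\{1,(\pi|y_j-\vartheta_j|)^{-1}\}$ for some real $\vartheta_j$ with $|\vartheta_j|\le N/|\Gamma|$. Hence

$$\sum_\psi\sum_y|\hat\psi(y)|^{3/2}\le\sum_\psi3^k|\Gamma|^{-3/4}\le C(n')^{10}.$$

Let $J$ be the set of $y$ with $|\hat\psi(y)|\ge(n')^{-24}$ for some $\psi$. Then

$$|J|\le C(n')^{46},\qquad\sum_\psi\sum_{y\notin J}|\hat\psi(y)|^2\le C(n')^{-2}.$$

For $y\in J$, the coefficient bound gives $|y_j|\le C(n')^{29}$ for $j\le k$. The remaining coordinates are those of an element of $I$, so their moduli sum to at most $|I|$. Thus $\|y\|\le C(n')^{30}$. For large $n$ we therefore have $|J|\le n/2$ and $\|y\|\le n/n'$ on $J$, and Lemma 4 applies.

Since $|\hat G_1(y)|^2\le\|f\|_2^2\sum_\psi|\hat\psi(y)|^2$, the variance of the rule for $G_1$ is at most $Cn^{-1}(n')^{-2}\|f\|_2^2$. Its variance for $G-G_1$ is at most $3/n$ times (17). □

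## 5 Lower bounds for arbitrary scenario sets

A *scenario measure of size $n$* is a real signed measure of total mass one with at most $n$ atoms. Negative weights are thus allowed. Put $e_\omega(\xi)=e^{\mathrm i\langle\omega,\xi\rangle}$, and let $\Pi_F$ be the orthogonal projection onto a subspace $F$ of the complex space $L_2(\mathbb P)$.

**Lemma 6** *Let $N=10^4n$. Let $\omega$ be a random vector with $\mathbb E\|\Pi_Fe_\omega\|_2^2\le\frac{49}{50}$ whenever $\dim F<N$, and let $\omega'$ be an independent copy. Then every scenario measure $\mathbb Q$ of size $n$ satisfies*

$$\mathbb E\,|(\mathbb Q-\mathbb P)e_{\omega-\omega'}|^2\ge10^{-12}/n.$$

*Proof* Take independent copies $\omega^1,\dots,\omega^N$ and form the matrices $\mathsf G=(\mathbb Pe_{\omega^i-\omega^j})$ and $\mathsf M=(\mathbb Qe_{\omega^i-\omega^j})$. They have the same diagonal, and $\mathsf M$ has rank at most $n$. Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be the eigenvalues of the Gram matrix $\mathsf G$, and put $S=\sum_{j>n}\lambda_j$. By the Eckart–Young theorem,

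$$\sum_{i\ne j}|\mathsf M_{ij}-\mathsf G_{ij}|^2\ge\sum_{j>n}\lambda_j^2\ge S^2/N.\tag{18}$$

Let $\delta_i\in[0,1]$ be the distance of $e_{\omega^i}$ from the span of its predecessors. The hypothesis gives $\mathbb E\delta_i\ge\mathbb E\delta_i^2\ge\frac1{50}$. The triangular Gram–Schmidt factor of $\mathsf G$ has diagonal entries $\delta_i$ and singular values $\sqrt{\lambda_j}$. Its trace is at most the sum of its singular values. Since $\sum_j\lambda_j=N$, this gives

$$\sum_i\delta_i\le\sum_j\sqrt{\lambda_j}\le\sqrt{nN}+\sqrt{NS}.$$

Hence $\mathbb E\sqrt S\ge\sqrt N/100$, and $\mathbb ES^2\ge10^{-8}N^2$ by Jensen's inequality. It remains to take expectations in (18). □

**Proposition 2** *Assume (A3). For every $n$ there is a random vector $a$ with $\|a\|\le1$ such that, for all scenario measures $\mathbb Q$ of size $n$ and all $s\ge10^6\tau_n$,*

$$\mathbb E\,|(\mathbb Q-\mathbb P)e_{sa}|^2\ge10^{-12}/n.$$

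*Proof* Let $N=10^4n$ and apply Lemma 3 with $\tau=\tau_N\le10^4\tau_n$. Let $\omega$ have independent centered normal coordinates with variances $\gamma_j/\sigma_j^2$ for $j\in D$, and $\omega_j=0$ otherwise. Then $\mathbb E\|\Pi_Fe_\omega\|_2^2=\operatorname{tr}(\Pi_F\mathsf R)$, where $\mathsf R$ is the integral operator on $L_2(\mathbb P)$ with kernel

$$\mathbb E\,e_\omega(\xi)\overline{e_\omega(\xi')}=\prod_{j\in D}\exp\Big(-\frac{\gamma_j(\xi_j-\xi_j')^2}{2\sigma_j^2}\Big).$$

For $0<\kappa<1$, the kernel $\exp\big(-\kappa(z-z')^2/(2(1-\kappa)^2)\big)$ has the eigenvalues $(1-\kappa)\kappa^i$, $i\ge0$, under the standard normal law [20, Sect. 4.3.1]. Taking $\kappa=e^{-\beta_j}$ shows that the nonzero eigenvalues of $\mathsf R$ are exactly the numbers $\mu(\nu)$. Since $\mathcal N(\tau)>N$, Lemma 3(b) and Ky Fan's maximum principle give

$$\mathbb E\|\Pi_Fe_\omega\|_2^2\le\tfrac{23}{24}\qquad(\dim F<N).$$

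The same holds for $t\omega$ with $t\ge1$. Indeed, $t\omega$ is distributed as $\omega+\omega''$ with $\omega''$ independent of $\omega$, and multiplication by $e_{\omega''}$ is unitary.

Let $\bar\omega=\omega$ if $\|\omega\|\le40\tau$, and $\bar\omega=0$ otherwise. By Lemma 3(a), $\bar\omega\ne\omega$ has probability at most $\frac1{50}$. As $\frac{23}{24}+\frac1{50}<\frac{49}{50}$, Lemma 6 applies to $t\bar\omega$ for all $t\ge1$. We take $a=(\bar\omega-\bar\omega')/(80\tau)$, where $\bar\omega'$ is an independent copy. □

One distribution of $a$ serves all frequencies $s$ at once, which allows us to treat jumps of any prescribed height. For a linear form $Y$, the function $x\mapsto(\mathbb Q-\mathbb P)\lceil Y-x\rceil$ has period one. The Fourier series of the sawtooth function and Parseval's identity give

$$\int_0^1\big|(\mathbb Q-\mathbb P)\lceil Y-x\rceil\big|^2dx\ge\sum_{l\ge1}\frac{|(\mathbb Q-\mathbb P)e^{2\pi\mathrm ilY}|^2}{2\pi^2l^2}.\tag{19}$$

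**Theorem 3** *Assume (A3). Let $L,b>0$ and let $\mathbb Q$ be any random scenario measure of size $n$. Then there are a program satisfying (A1) and (A2), with deterministic $q$ and $T$ and one integer variable, and a decision $x\in X=[0,1]$, such that $f_x$ satisfies (4) with the given $L,b$ and*

$$\mathbb E|\mathbb Qf_x-\mathbb Pf_x|^2\ge c\,\frac{L+V(f_x)}{n\tau_n}\Big(b+\frac L{\tau_n}\Big).$$

*Proof* Let $a$ be as in Proposition 2 and independent of $\mathbb Q$. Suppose first that $b\ge L/\tau_n$. We use the second-stage program

$$f_x(\xi)=\min\{by:\ y\ge L\langle a,\xi\rangle/b-x,\ y\in\mathbb Z\}=b\,\lceil L\langle a,\xi\rangle/b-x\rceil.\tag{20}$$

It satisfies (4). Proposition 2 applies to all terms of (19) with $l\ge l_0:=\lceil10^6\tau_nb/L\rceil$, and $l_0\le C\tau_nb/L$. For every realization of $\mathbb Q$ we obtain

$$\mathbb E_a\int_0^1|\mathbb Qf_x-\mathbb Pf_x|^2dx\ge\frac{cb^2}{nl_0}\ge\frac{c\,bL}{n\tau_n}.\tag{21}$$

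The coarea formula gives $\int_0^1V(f_x)\,dx=L\|a\|\le L$. So the asserted inequality holds on average over $(a,x)$, and hence for some pair.

If $b<L/\tau_n$, put $\delta=2\pi/(10^6\tau_n)$ and use

$$f_x(\xi)=\min\{L\delta y_1:\ y_1\ge\pm(\langle a,\xi\rangle/\delta-x-y_2),\ y_1\in\mathbb R,\ y_2\in\mathbb Z\}.$$

This equals $L\delta\operatorname{dist}(\langle a,\xi\rangle/\delta-x,\mathbb Z)$. It is $L$-Lipschitz, so (4) holds and $V(f_x)\le L$. The first Fourier coefficient of $x\mapsto(\mathbb Q-\mathbb P)f_x$ has modulus $L\delta\pi^{-2}|(\mathbb Q-\mathbb P)e_{2\pi a/\delta}|$. By Proposition 2 the average squared error is at least $cL^2/(n\tau_n^2)$, as required. □

**Remark 1** Let $\tau_n\ge1$ and $L=b=1$, and regard $(a,x)$ with $\|a\|\le1$ as the first-stage decision in (20). This is a single program with a random technology row. By (21), every scenario measure of size $n$ has uniform error at least $c(n\tau_n)^{-1/2}$ for this program, even if it was designed for it.

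## 6 Convergence of optimal values

Let $v(\mathbb Q)$ be the infimum in (3) with $\mathbb P$ replaced by $\mathbb Q$. Then

$$|v(\mathbb Q)-v(\mathbb P)|\le\sup_{x\in X}|\mathbb Qf_x-\mathbb Pf_x|.$$

Variance bounds for each $x$ do not control this supremum. We use the independent parts of $\mathbb Q_n$ and one more condition.

**(A4)** $X$ is bounded, and there is $s_0>0$ such that for each $v\in\mathcal V$ either $s_{v,x}=0$ for all $x\in X$ or $s_{v,x}\ge s_0$ for all $x\in X$.

The second part always holds if $T$ is deterministic. In this section $A$ denotes constants depending only on $W$, $s_0$ and upper bounds for $\operatorname{tr}\Sigma$, $\sup_X\|x\|$ and the norms of $q,h,T$. In particular, they do not depend on $d$ or $n$.

**Theorem 4** *Assume (A1)–(A4). Let (4) hold for all $f_x$, $x\in X$, and let $\delta>0$ satisfy $\delta^2\ge\sup_XV(f_x)\,\tau_n^{-1}(b+L/\tau_n)$. Then the measure from Theorem 1 satisfies*

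$$\Big(\mathbb E\sup_{x\in X}|\mathbb Q_nf_x-\mathbb Pf_x|^2\Big)^{1/2}\le C\delta\sqrt{\frac{m\log(2+A/\delta)}n}+Am^2n^{-9/10}.$$

*In particular,*

$$\big(\mathbb E|v(\mathbb Q_n)-v(\mathbb P)|^2\big)^{1/2}\le A\Big(\sqrt{\frac{m\log(2+\tau_n)}{n\tau_n}}+m^2n^{-9/10}\Big).$$

*Proof* For $0<s\le1$, partition $X$ into at most $A(A/s)^m$ sets of diameter at most $s$, on each of which $\lfloor Y_{v,x}\rfloor$ is constant for all $v$ with $s_{v,x}=0$. Choose a representative $x'$ in each set. Let $E$ be the event that $\operatorname{dist}(Y_{v,x'},\mathbb Z)\le As(1+\|\xi\|)$ for some $v$ with $s_{v,x'}>0$. By Lemma 1, all $x$ in the set of $x'$ satisfy

$$|f_x-f_{x'}|\le F:=A(1+\|\xi\|)^2(s+\mathbb 1_E).$$

Distinguishing whether $1+\|\xi\|$ exceeds $s^{-1/2}$, we get $\mathbb P(E)\le A\sqrt s$ from (A4). Hence $\|F\|_2\le As^{1/8}$. For $0<\eta\le A$ we thus obtain, after enlarging the constant, a partition into at most $(2+A/\eta)^{8m}$ sets with $\|F\|_2\le\eta$. Moreover, $\|F\|_p\le Ap$ and $\|f_x\|_p\le Ap$ for $p\ge2$.

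For independent centered random variables $Z_i$ and $p\ge2$, [19, Theorem 4.1] gives

$$\Big(\mathbb E\Big|\sum_iZ_i\Big|^p\Big)^{1/p}\le C\sqrt p\,\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2}+Cp\,\Big(\sum_i\mathbb E|Z_i|^p\Big)^{1/p}.$$

We take $Z_i=w_i(\mathbb Q^i\psi-\mathbb E\mathbb Q^i\psi)$. Jensen's inequality and unbiasedness give $\sum_i\mathbb E|Z_i|^p\le2^p(\max_iw_i)^{p-1}\|\psi\|_p^p$. For $p\ge50$ and any family of at most $e^p$ functions $\psi$, it follows that

$$\Big(\mathbb E\max_\psi|(\mathbb Q_n-\mathbb P)\psi|^2\Big)^{1/2}\le C\sqrt p\,\max_\psi(\operatorname{Var}\mathbb Q_n\psi)^{1/2}+Cp\,n^{-0.94}\max_\psi\|\psi\|_p.\tag{22}$$

The number $\delta$ will enter only through the bound $\operatorname{Var}\mathbb Q_nf_x\le C\delta^2/n$ from (11). We may therefore assume $1/n\le\delta\le A$. Use the partitions for $\eta_i=2^{-i}\delta$, $0\le i\le i_*$, where $i_*$ is the first index with $\eta_i\le1/n$. Let $x^i$ be the representative of $x$ at level $i$, and $F$ its majorant at level $i_*$. Since $\mathbb Q_n$ is a positive measure,

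$$|(\mathbb Q_n-\mathbb P)f_x|\le|(\mathbb Q_n-\mathbb P)f_{x^0}|+\sum_{i=1}^{i_*}|(\mathbb Q_n-\mathbb P)(f_{x^i}-f_{x^{i-1}})|+|(\mathbb Q_n-\mathbb P)F|+\frac2n.$$

Each term ranges over a finite family as $x$ varies, so the supremum has a measurable majorant. The increments at level $i$ have norm at most $3\eta_i$. By (10), (11) and $K(\psi,t)\le\|\psi\|_2^2$, all variances at level $i$ are at most $C\eta_i^2/n$.

We apply (22) with $p_i=Cm\log(2+A/\eta_i)$ and sum over $i$. The first terms add up to at most $C\delta(m\log(2+A/\delta)/n)^{1/2}$. The others add up to at most $Am^2(\log2n)^3n^{-0.94}$. This proves the first estimate. By (5) and $1/\tau_n\le\sigma_1$ we may take $\delta^2=A/\tau_n$, which proves the second. □

## 7 Principal components versus Cholesky factorization, and conclusions

Let the demands $\zeta_1,\dots,\zeta_d$ be the values of a standard Brownian motion at the times $1/d,\dots,1$. The Cholesky factorization represents them as $\zeta_t=d^{-1/2}(z_1+\dots+z_t)$ with independent standard normal $z_j$. The first stage selects bands $[x_t^-,x_t^+]$ and a reserve $x_0\in[0,1]$. The second stage covers the average deviation from the bands by whole units:

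$$f_x=\min\Big\{y_0\in\mathbb Z:\ y_0+x_0\ge\frac1d\sum_{t=1}^dy_t,\quad y_t\ge\max\{0,\ \zeta_t-x_t^+,\ x_t^--\zeta_t\}\Big\}.$$

Here $y_1,\dots,y_d$ are continuous variables. Costs and technology matrix are deterministic. For a random scenario measure we consider the mean square error, averaged over the reserve, for the worst bands:

$$\operatorname{err}(\mathbb Q)=\sup_{x^-\le x^+}\int_0^1\mathbb E|\mathbb Qf_x-\mathbb Pf_x|^2\,dx_0.$$

**Theorem 5** *For this model and $n\ge2$ the following holds.*

(a) *For all $d$, the rule of Theorem 1 and, for prime $n$, the PCA lattice rule of Theorem 2 satisfy $\operatorname{err}\le Cn^{-1}(\log n)^{-3/2}$.*

(b) *If $d\ge C\log n$, every random scenario measure of size $n$ satisfies $\operatorname{err}\ge cn^{-1}(\log n)^{-3/2}$.*

(c) *Let $n$ equally weighted scenarios be generated by the Cholesky factorization from standard normal variables $z_j^i$, such that the $d$ vectors $(z_j^1,\dots,z_j^n)$ are independent. If $d\ge Cn^2$, then $\operatorname{err}\ge c/n$.*

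Part (c) applies when $\phi^{-1}$ is used with a randomly shifted point set, an Owen-scrambled net or a Latin hypercube sample. Conditioning on $\mathbf g$ in the proof shows that it also applies to (8).

*Proof* (a) Put $\xi=d^{-1/2}\zeta$. Then $\operatorname{tr}\Sigma\le1$ and

$$\sigma_j=\Big(2d\sin\frac{(2j-1)\pi}{4d+2}\Big)^{-1}\asymp\frac1j.$$

By Example 1(iii), $\tau_n\ge\tau_{n'}\ge c(\log n)^{3/2}$. We have $f_x=\lceil g-x_0\rceil$, where $g=d^{-1}\sum_t\operatorname{dist}(\zeta_t,[x_t^-,x_t^+])$ is $1$-Lipschitz in $\xi$. So (4) holds with $L=b=1$, and $\|f_x-\mathbb Pf_x\|_4\le C$. The coarea formula gives $\int_0^1V(f_x)\,dx_0\le1$. Now apply Proposition 1 and Theorems 1 and 2.

(b) For $a\in\{-1,0,1\}^d$ put $Y_a=d^{-1}\sum_ta_t\zeta_t$. Choose the $t$th band as $\{R\}$, $[-R,R]$ or $\{-R\}$ according to whether $a_t$ is $-1$, $0$ or $1$, where $R$ is a multiple of $d$. On $\{\max_t|\zeta_t|\le R\}$ the difference $g-Y_a$ is a constant integer. Letting $R\to\infty$, dominated convergence and Fatou's lemma give

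$$\operatorname{err}(\mathbb Q)\ge\mathbb E\int_0^1\big|(\mathbb Q-\mathbb P)\lceil Y_a-x_0\rceil\big|^2dx_0.\tag{23}$$

Let $N=10^4n$, $k=\lceil2\log(4N)\rceil$ and $d\ge2k$. Fix $k$ disjoint blocks of $l=\lfloor d/k\rfloor$ consecutive periods. Let $\alpha$ be constant on each block, with independent values uniform on $\{0,1\}$, and zero elsewhere. Let $\alpha'$ be an independent copy and put $a=\alpha-\alpha'$. We have

$$\operatorname{Var}Y_a=d^{-3}\sum_j\Big(\sum_{t\ge j}a_t\Big)^2.$$

On a block where $a\ne0$, the inner sum runs through $l$ consecutive integers. Such a block contributes at least $l(l^2-1)/(12d^3)\ge1/(128k^3)$. For $s\ge16k^{3/2}$ it follows that

$$\mathbb E\,|\mathbb Pe^{\mathrm isY_a}|^2\le\big((1+e^{-2})/2\big)^k\le1/(4N).$$

Define $\omega$ by $\langle\omega,\xi\rangle=sY_\alpha$. The left side is the squared Hilbert–Schmidt norm of the operator $\mathsf R$ with kernel $\mathbb Ee_\omega(\xi)\overline{e_\omega(\xi')}$. Hence $\operatorname{tr}(\Pi_F\mathsf R)\le\frac12$ whenever $\dim F<N$, and Lemma 6 applies for every such $s$. Averaging (23) over $a$ and using (19) gives $\operatorname{err}(\mathbb Q)\ge c/(nk^{3/2})$.

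(c) We use (23) with $a=(1,\dots,1)$ and the first term of (19). In scenario $i$, the form $Y_a$ takes the value $Y^i=\sum_j\kappa_jz_j^i$ with $\kappa_j=(d-j+1)d^{-3/2}$. Here $s^2:=\sum_j\kappa_j^2\in[\frac13,1]$ and $\sum_j\kappa_j^3\le d^{-1/2}$. Put $R_{il}=\mathbb EY^iY^l$.

By independence, $\mathbb Ee^{2\pi\mathrm i(Y^i-Y^l)}$ is a product of $d$ characteristic functions. The $j$th factor differs by at most $C\kappa_j^3$ from that of a centered normal variable with the same variance. Since the rule is unbiased, we obtain

$$\mathbb E|(\mathbb Q-\mathbb P)e^{2\pi\mathrm iY_a}|^2\ge\frac{e^{-4\pi^2s^2}}{n^2}\sum_{i,l}\big(e^{4\pi^2R_{il}}-1\big)-Cd^{-1/2}.$$

All entrywise powers of $(R_{il})$ are positive semidefinite. So the double sum is at least its quadratic term $8\pi^4\sum_{i,l}R_{il}^2\ge8\pi^4ns^4$. The claim follows for $d\ge Cn^2$. □

Theorem 5 proves, for a different model, a separation between the two factorizations of the kind observed numerically in [17]. Theorems 1 and 3 show that the worst case gain over Monte Carlo is determined by the covariance spectrum through $\tau_n$. A root mean square error of order $1/n$ is attained as long as one principal component dominates. As $n$ grows and further components enter the count (1), the worst case rate deteriorates, and no problem-independent scenario method avoids this.

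The absolute constants are large and have not been optimized, so the results make no numerical prediction for a particular model. Theorem 3 is a worst case statement. In fixed dimension, point sets adapted to finitely many known facet directions can converge faster [5]. Whether the factor $m\log(2+\tau_n)$ in Theorem 4 is necessary remains open, as does the counterpart of $\tau_n$ for distributions other than the normal one.
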